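\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}

\title{Reward Maximization with an Offline Planner:\\ Side-Observations on Exponentially Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits in which a bipartite network links $K$ actions to $N$ independent unknowns. The unknowns take values in arbitrary spaces and the rewards are arbitrary bounded functions of them. The number of actions may be exponential, so a policy can search them only through an offline planner. We make three contributions. 1) If the planner accepts prices for observations, then one policy with polynomially many planner calls competes \emph{on every instance} with the cheapest reliable sampling plans that could be designed knowing the true distributions. It loses a universal constant factor, plus an additive term polynomial in $N$, $\log K$ and $\log T$. 2) With an ordinary planner we obtain regret $O(\sqrt{\nu T\log(KNT)})$ when each reward involves $O(\log K)$ unknowns, where $\nu$ is the induced matching number of the network. This rate is optimal up to a universal constant. 3) The first guarantee is impossible without prices. Both policies rest on a resampling test that uses the planner to certify the estimates of all $K$ actions at once.
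\end{abstract}

\section{Introduction}
In a multi-armed bandit problem, a decision maker repeatedly picks an action and collects a random reward. Performance is measured by regret, the shortfall relative to the best action. When actions are unrelated, regret grows with their number. Large decision spaces can therefore be handled only if one action carries information about others.

Buccapatnam, Liu, Eryilmaz and Shroff (2017) describe such information by a bipartite network. Each action reveals some independent unknowns, called base-arms, and pays a known bounded function of them. In routing, the actions are paths and the base-arms are link delays. In a social network, an action is a promotion offered to one or more users, and the base-arms are the users' responses. Their lower bound is a linear program (LP) $P_1$ that finds the cheapest way to obtain the necessary observations. Since $P_1$ involves the unknown distributions, their policies explore according to a distribution-free hitting set LP $P_2$.

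The purpose of the model is scalability, and two obstacles to it remain. Their policies keep a statistic for every action, and their regret bounds contain terms of order $K$ or $K^2$, although the number $K$ of paths is exponential. Also, $P_2$ can be much more expensive than the exploration that the instance requires. The most one could hope for is that whoever can solve the problem with \emph{known} distributions can explore almost as cheaply as someone who knows the instance. In this work we prove a statement of this kind. Our main results are the following.
\begin{itemize}
\item We define a finite-time counterpart $\OPT(\eps)$ of $P_1$. It is the least cost of a sampling plan, chosen with knowledge of the instance, after which all empirical gaps are accurate at scale $\eps$. Given a planner that accepts prices for observations, our Priced-Resample-LP policy pays a constant multiple of $\OPT(\eps)$ at each scale, plus a lower-order term (Theorem~\ref{thm:priced}).
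\item Given an ordinary planner, our Resample-LP policy attains the optimal worst-case rate, with no dependence on the number of values that a base-arm can take. Given a lower bound on the gaps, it attains the hitting set bound with no term polynomial in $K$ (Theorem~\ref{thm:plain}).
\item We prove lower bounds for both settings. One of them shows that an ordinary planner can force a cost governed by $P_2$ on problems that are statistically much easier.
\end{itemize}

The main difficulty is that a planner maximizes expected reward, not an upper confidence bound. For a general reward there is no optimistic direction in which to move a distribution, and on an arbitrary outcome space there are infinitely many directions to try. We instead discard most of the data on some base-arms and ask whether the planner then finds an apparently much better action. We prove that if it does not, those base-arms need no more samples at the next scale. This holds even though they were selected using the same data.

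\section{Related Work}
Side-observations were introduced by Mannor and Shamir (2011), and by Caron et al.\ (2012) in the stochastic case. For ordinary feedback graphs, Wu et al.\ (2015) and Marinov et al.\ (2022) give instance-dependent policies based on LPs, and Eldowa et al.\ (2023) determine the logarithmic factor in the minimax rate. These policies work with an explicit list of actions.

The use of an offline oracle comes from combinatorial bandits (Chen et al., 2013). Chen et al.\ (2016) treat general monotone rewards by giving the oracle a stochastically dominating distribution, and Kim et al.\ (2025) reduce the number of calls. Agarwal et al.\ (2024) extend this approach to adaptive probing, for which Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) give near-optimal bounds. Thompson sampling does not need monotonicity, but its regret can be exponential in the size of an action (Zhang and Combes, 2021). Harada et al.\ (2026) study semi-bandit learning beyond monotonicity. We have not compared our bounds with theirs in detail, and we do not claim the removal of monotonicity by itself as new. Our subject is sharp network-dependent and instance-dependent guarantees on arbitrary outcome spaces. Unlike Agarwal et al., we treat neither adaptive probing nor multiplicative approximation oracles.

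The work closest to Theorem~\ref{thm:priced} is that of Wagenmaker et al.\ (2021). For linear rewards and noise of known scale, they use a linear oracle to minimize the cost of a design under a Gaussian width constraint. We borrow their cost function and their rule for ending exploration. In our setting the rewards are nonlinear, and the noise is unknown and infinite-dimensional, so the constraint itself must be learned.

Several of our tools have precedents. Guo et al.\ (2021) study the product of empirical marginals under full information. Measuring complexity by resampling is familiar from Rademacher penalties (Koltchinskii, 2001). Lemma~\ref{lem:compare} combines the soft-maximum argument of Chatterjee (2005) with a randomized Lindeberg interpolation in the spirit of Deng and Zhang (2020). Lemma~\ref{lem:rem} is a multi-sample relative of the bounds for high-order U-statistics of Minsker (2022) and Ritzwoller and Syrgkanis (2024). Lemma~\ref{lem:cover} is the covering method of Plotkin et al.\ (1995), and Lemma~\ref{lem:match} adapts a domination bound of Harutyunyan et al.\ (2018).

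\section{Problem Formulation}
Let $\cN=\{1,\dots,N\}$ be the base-arms and $\cK=\{1,\dots,K\}$ the actions. At time $t$, base-arm $i$ has outcome $X_i(t)$, drawn from an unknown distribution $F_i$ on an arbitrary measurable space. All outcomes are independent. Action $j$ reveals the outcomes in $V_j\subseteq\cN$. It pays $f_j\in[0,1]$, a measurable function of the outcomes in $\cK_j\subseteq V_j$. Every base-arm belongs to some $\cK_j$. Put $S_i=\{j:i\in V_j\}$ and $\lambda=\max_j|\cK_j|$.

For a product distribution $Q$, let $\mu_j(Q)=\E_Qf_j$, and let $\mu_j=\mu_j(F)$. Fix an optimal action $*$. Let $\Delta_j=\mu_*-\mu_j$, and let $\Delta_{\min}$ be the smallest positive gap.

\medskip\noindent\textbf{Objective:} The horizon $T\ge2$ is known. The regret $R(T)$ is the expected sum of the gaps of the actions played. Throughout, $\ell$ is the smallest even integer with $\ell\ge40\log(KNT)$, and
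\[h=\sqrt{\ell(\ell+\lambda)}.\]
The letter $C$ denotes universal constants, $\|\cdot\|$ is the maximum norm, and $w(V)=\sum_{i\in V}w_i$.

\medskip\noindent\textbf{Planning model:} A query consists of a product $Q$ of finitely supported distributions and a tolerance $\xi$.
\begin{itemize}
\item The \emph{evaluator} returns $\mu_j(Q)$ to within $\xi$, for a given $j$.
\item The \emph{planner} returns an action maximizing $\mu_j(Q)$ to within $\xi$, with its sets $\cK_j,V_j$.
\item The \emph{priced planner} does the same for $\mu_j(Q)+w(V_j)$, given prices $w\ge0$.
\end{itemize}
The errors may be adversarial. We only use $\xi\ge1/(100NT)$, so Monte Carlo simulation of $f_j$ implements the evaluator with high probability. A policy is \emph{efficient} if it uses polynomially many (in $N,T,\log K$) queries, elementary operations and explicit LPs of polynomial size.

The policy also receives a list $H$ of at most $N$ actions that together observe every base-arm. Recall the program
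\[P_2:\quad\min\sum_jz_j\quad\text{subject to}\quad z(S_i)\ge1\ \ \forall i\in\cN,\quad z\ge0.\]
Let $\gamma^*$ be its value, and let $\gamma\le N$ be its value when restricted to $H$. If $H$ is the support of a basic optimal solution, then $\gamma=\gamma^*$.

\begin{definition}
An \emph{induced matching} is a set of pairs $(j_r,i_r)$ with $i_r\in\cK_{j_r}$ and $i_r\notin V_{j_s}$ for $s\ne r$. Its largest possible size is $\nu$.
\end{definition}
For an ordinary feedback graph, $\nu$ is the independence number. Always $\gamma^*\le2\nu\le2N$, by Lemma~\ref{lem:match}.

For a vector $n$ of positive integers, let $\hat F_n$ be the product of the empirical distributions of $n_i$ samples from each $F_i$. At a scale $\eps\in(0,1]$ we write
\[c_j=\Delta_j+\eps,\qquad e_j(Q)=\frac{\mu_j(Q)-\mu_*(Q)+\Delta_j}{c_j}.\]
Thus $e_j$ is the relative error in the gap of action $j$.

\begin{definition}
The vector $n$ is \emph{$\eps$-reliable} if $\bP(\|e(\hat F_n)\|>1/2)\le(NT)^{-10}$. We let $\OPT(\eps)$ be the infimum of
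\[\sum_j(\Delta_j+\eps)z_j\quad\text{subject to}\quad z(S_i)\ge n_i\ \ \forall i\in\cN,\quad z\ge0,\quad n\text{ is $\eps$-reliable}.\]
\end{definition}
This definition uses the actual error probability, with no union bound or concentration inequality. It therefore benefits from small variances, cancellations between actions, and cheap actions that observe many base-arms.

\section{Regret Lower Bounds}
The first two bounds apply to policies with unlimited computation. The \emph{$k$-fold blow-up} of a network replaces each action by $k$ actions with the same sets $\cK_j,V_j$. It leaves $N,\nu,\gamma^*$ and $\lambda$ unchanged.

\begin{proposition}\label{prop:nu}
Take any network with $\nu\ge8$, and let $T\ge\nu^3\log(1+k/4)$. Its $k$-fold blow-up has reward functions for which every policy has, under some $F$,
\[R(T)\ge\tfrac1{32}\sqrt{\nu T\log(1+k/4)}.\]
\end{proposition}

\begin{proposition}\label{prop:opt}
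Fix any network and reward functions. Suppose some policy has $R(T)\le R$ for all $F$, where $R\ge1$. Then $\OPT(\eps)\le C\ell(R+N)$ for all $F$ and all $\eps\in[8R/T,1]$.
\end{proposition}
\begin{proof}[Proof (Sketch)]
Both are change-of-measure arguments of a standard type. See Appendix~\ref{app:lower}.
\end{proof}

The next bound concerns computation. It shows why $P_2$ must appear when prices are unavailable.

\begin{proposition}\label{prop:sep}
For all $T\ge N$ and $M\ge1$, there are a network with $\gamma^*=N$, $\lambda=1$ and $\log K=O(\log(MT))$, and a collection of reward families on it, with the following properties.
\begin{enumerate}
\item For every family, $F$ and $\eps$, we have $\OPT(\eps)\le2N+C\log(NT)/\eps$.
\item Any policy whose access to the family, apart from its plays, consists of $M$ calls to the ordinary planner and the evaluator has $R(T)\ge\sqrt{\gamma^*T}/16$ for some family and some $F$.
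\end{enumerate}
\end{proposition}
\begin{proof}[Proof (Sketch)]
A rare outcome makes a hidden action optimal. The planner does not reveal the action until that outcome has been seen. See Appendix~\ref{app:lower}.
\end{proof}

\section{Resample-LP policy}
The policy works in phases at scales $\eps=1,\frac12,\frac14,\dots$. Each phase uses fresh data and the tolerance $\xi=\eps/(100N)$. Set $\kappa=2^{19}$ and $b=2^{29}$, and let $\Gamma$ be the least power of two with $\Gamma\ge2^{17}bh$. We have not tried to optimize constants. All sample counts will be powers of two, at least $\Gamma$.

\medskip\noindent\textbf{Sampling:} The policy keeps a list of actions. Each has a label $\bar c_j\in(0,1]$, meant as an upper bound on $\Delta_j$. An action labeled twice keeps the smaller label. For a vector $x$ of demands, put
\[L(x)=\min\Big\{\sum_j\bar c_jz_j:\ z(S_i)\ge x_i\ \forall i,\ z\ge0\text{ supported on the list}\Big\}.\]
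Lemma~\ref{lem:cover} gives a sequence of plays that observes each $i$ at least $n_i$ times and has total label at most $4L(n)+1$.

\medskip\noindent\textbf{The test:} Let $\hat F$ be the empirical product distribution of the phase. The \emph{leader} $o$ is the planner's answer on $\hat F$. Divide the samples of each base-arm into consecutive blocks of size $b$. A \emph{thinning} keeps one uniformly random sample from each block, independently. Let $\tilde F_i$ be the empirical distribution of the samples kept. For $a\in[0,1]^N$, put
\[Q^a=\bigotimes_i\big((1-a_i)\hat F_i+a_i\tilde F_i\big).\]
A \emph{trial} of $a$ draws a new thinning and obtains the planner's answer $j$ on $Q^a$. It raises an \emph{alarm} if the evaluated difference $\mu_j(Q^a)-\mu_o(Q^a)$ exceeds $2\eps$. The vector $a$ \emph{passes the test} if $NT^3$ trials raise no alarm. The vector $a=0$ always passes.

\begin{algorithm}[ht]
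\caption{Resample-LP}\label{alg}
\textbf{Input:} $T$, $H$, and $d\in[2/T,1]$, by default $d=2/T$.\\
\textbf{Initialization:} The list is $H$, with labels $1$. Set $n_i=\Gamma$ for all $i$.\\
\textbf{For} $m=0,1,2,\dots$, with $\eps=2^{-m}$, until time $T$:
\begin{enumerate}\itemsep0pt
\item \textbf{Sampling.} Collect $n_i$ fresh samples of each base-arm $i$. Compute $\hat F$ and $o$. If $\eps\le d$, play $o$ until time $T$.
\item \textbf{Selection.} Find a vector $a$ that passes the test and floors $u_i$, adding actions to the list. Let $D=\{i:a_i<1/2\}$.
\item \textbf{Update.} Set $n_i'=\max\{u_i,\kappa n_i\}$ for $i\in D$, and $n_i'=\max\{u_i,n_i/2\}$ for $i\notin D$. If $L(n')>\eps T$, play $o$ until time $T$. Otherwise set $n=n'$.
\end{enumerate}
\end{algorithm}

\noindent\textbf{Selection with an ordinary planner:} Start from $a=\one$ and run the test. On an alarm with action $j$, choose the base-arm $i\in\cK_j\cup\cK_o$ with $a_i=1$ that has the smallest $n_i$. One exists, since otherwise both means would be as under $\hat F$. Set $a_i=0$. One of $j,o$ depends on $i$. Call it the \emph{witness} of $i$, and list it with label $\min\{1,4\sqrt{b\ell/n_i}\}$. Repeat until the test is passed. The floors are $u_i=2\Gamma/\eps$.

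To state what the test certifies, write $Q_ig=\int g\,dQ_i$ and define
\[g_{ji}(x)=\E[f_j\mid X_i=x]-\mu_j,\qquad Z_j=\frac1{c_j}\sum_i\hat F_i(g_{ji}-g_{*i}).\]
So $Z$ is the linear part of $e(\hat F_n)$. We call $n$ \emph{adequate} at scale $\eps$ if
\[\text{(A1)}\quad n_ic_j\ge\Gamma\ \text{ whenever }i\in\cK_j,\qquad\quad\text{(A2)}\quad\E\big(\|Z\|-\tfrac1{16}\big)_+\le\tfrac1T.\]

\begin{proposition}\label{prop:test}
Let $T\ge\Gamma$, and consider a phase with adequate counts. Let the selection step be any procedure that draws at most $N^3T^7$ thinnings. With probability at least $1-C/T$, we have $\Delta_o\le\eps$,
\begin{equation}\label{eq:gaps}
0.74\,c_j\le\mu_o(\hat F)-\mu_j(\hat F)+\eps\le1.5\,c_j\qquad\forall j,
\end{equation}
and $n'$ satisfies \textup{(A2)} at scale $\eps/2$.
\end{proposition}
\begin{proof}[Proof (Sketch)]
Under (A1), every queried mean is nearly linear in the samples. Outside $D$, thinning creates much more variance than fresh sampling would. A comparison inequality transfers the absence of alarms to fresh data. Inside $D$, the larger counts reduce the error. The full proof is in Appendix~\ref{app:test}.
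\end{proof}

\begin{theorem}\label{thm:plain}
Resample-LP is efficient. For every network, reward family and $F$, with the default $d$,
\[R(T)\le C\sqrt{T(\nu\ell+\gamma h)}.\]
If it is run with $d<\Delta_{\min}$, then
\[R(T)\le C\Big(\ell\min\Big\{\frac\nu d,\frac\gamma{d^2}\Big\}+\frac{\gamma h}d\Big).\]
\end{theorem}
\begin{proof}[Proof (Sketch)]
An action can cause an alarm only if its gap is within the noise of its least sampled thinned base-arm or that of the leader. So witnesses are cheap, and Lemma~\ref{lem:match} shares their observations. See Appendix~\ref{app:plain}.
\end{proof}

\begin{remark}
Take $\gamma=\gamma^*$ and $\lambda=O(\ell)$. The first bound is then $O(\sqrt{\nu T\log(KNT)})$. Proposition~\ref{prop:nu} matches it up to a universal constant when $\log k$ is of order $\ell$. The second bound is $O(\gamma^*\log(KNT)/d^2)$. It uses the same input $d$ as the $\eps_t$-greedy-LP policy of Buccapatnam et al.\ (2017), whose bound has an additional $O(K)$ term.
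\end{remark}

\section{Priced-Resample-LP policy}
With prices, the policy can search for the cheapest set $D$. Only the selection step of Algorithm~\ref{alg} changes. Let $\hat c_j$ be the evaluated value of $\mu_o(\hat F)-\mu_j(\hat F)+\eps$. It always lies in $[\eps/2,4]$. Every action returned by the priced planner is listed with label $\min\{1,2\hat c_j\}$.

\medskip\noindent\textbf{Floors:} For each $i$, query $\hat F$ with price $2$ on $i$ and $0$ elsewhere. The answer $j(i)$ lies in $S_i$. Let $u_i$ be the least power of two with $u_i\ge4\Gamma/\hat c_{j(i)}$.

\medskip\noindent\textbf{Selection:} Try the budgets $B=1,2,4,\dots$ up to $T$. For each, start from $a=\one$ and repeat the following steps at most $144N^2/\eps^2+1$ times.
\begin{enumerate}
\item Let $D=\{i:a_i<1/2\}$. Run the procedure of Lemma~\ref{lem:cover} for the demands $(n_i)_{i\in D}$. When it presents prices $w$, query $\hat F$ with prices $8Bw$, and accept the answer $j$ if $16Bw(V_j)\ge\hat c_j$. At the first rejection, set $y=-(w_in_i)_i$ and go to step 3.
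\item If the demands are met, test $a$. If it passes, return $a$. On an alarm with action $j$, use the thinning of that trial to evaluate $y_i=G_{ji}-G_{oi}$ for all $i$, where
\[G_{ji}=\mu_j\Big(\tilde F_i\otimes\bigotimes_{i'\ne i}\hat F_{i'}\Big)-\mu_j(\hat F).\]
\item Replace $a$ by $a-\eps y/(36N)$, clipped to $[0,1]^N$.
\end{enumerate}
If no budget succeeds, return $a=0$.

\begin{theorem}\label{thm:priced}
Priced-Resample-LP is efficient. For every network, reward family and $F$, with the default $d$,
\[R(T)\le C\min_{m_0\ge0}\Big\{2^{-m_0}T+\sum_{m<m_0}\OPT(2^{-m})\Big\}+CNh\log T.\]
\end{theorem}
\begin{proof}[Proof (Sketch)]
Let $a^\circ$ indicate the base-arms that already have many more samples than the best plan gives them. Once $B$ is large enough, every alarm and every rejection separates $a$ from $a^\circ$. The perceptron argument then bounds the number of updates. See Appendix~\ref{app:priced}.
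\end{proof}

The policy is given no information about the gaps, the supports or the form of the rewards. It nevertheless satisfies all of the following bounds at once.

\begin{corollary}\label{cor}
Apart from the term $CNh\log T$, the regret of Priced-Resample-LP is at most
\begin{enumerate}
\item[(a)] $C\sqrt{\nu T\ell}$ on every instance;
\item[(b)] $C\nu\ell\log(T)/\Delta_{\min}$ if the optimal action is unique;
\item[(c)] $C\sqrt{NT(k+\log(NT))}$ if each $F_i$ is supported on at most $k$ points;
\item[(d)] $C\ell R^*\log T$, where $R^*$ is the minimax regret over $F$ for the given network and reward functions.
\end{enumerate}
\end{corollary}

\begin{remark}
On the problems of Proposition~\ref{prop:sep}, Theorem~\ref{thm:priced} gives regret $\sqrt T+N$ up to logarithmic factors, while an ordinary planner forces $\sqrt{NT}$. Prices let the policy meet the floors (A1) with cheap actions instead of a hitting set.
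\end{remark}

\section{Summary}
We showed that offline planning suffices to exploit side-observations for arbitrary bounded rewards on arbitrary outcome spaces. An ordinary planner gives the optimal worst-case rate when $\lambda=O(\ell)$. A priced planner competes with the best sampling plan on every instance.

The results are theoretical, and the constants and query counts are far too large for direct use. Two questions remain. We do not know whether the dependence on $\lambda$ in Theorem~\ref{thm:plain} is necessary. Also, $\OPT$ concerns fixed plans and empirical estimates, and we relate it to arbitrary policies only up to the factor $\ell$ in Proposition~\ref{prop:opt}.

\appendix
\bigskip\noindent The proofs below use Lemmas~\ref{lem:hoeff}--\ref{lem:compare} of Appendix~\ref{app:supp}. For a product $Q$, define the remainder
\[\rho_j(Q)=\mu_j(Q)-\mu_j-\sum_iQ_ig_{ji}.\]

\section{Proofs of Propositions~\ref{prop:nu}--\ref{prop:sep}}\label{app:lower}
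\textbf{Proposition~\ref{prop:nu}.} Take an induced matching $(j_r,i_r)_{r\le\nu}$. Base-arm $i_r$ takes values in $\{0,1\}^k$, and copy $s$ of $j_r$ pays its $s$th bit. All other actions pay $0$. Under the null distribution all bits are independent and fair.

If the null regret exceeds $T/(2\nu)$, the condition on $T$ gives the claim. Otherwise the unmatched actions are played at most $T/\nu$ times in expectation. So some $i_r$ is observed at most $2T/\nu$ times in expectation. The event $A$ that it is observed at most $n=\lfloor4T/\nu\rfloor$ times has probability at least $1/2$. This event depends on $i_r$ only through its first $n$ samples.

Alternative $s$ gives bit $s$ of $i_r$ the mean $1/2+\Delta$, where $\Delta^2=\nu\log(1+k/4)/(16T)$. On $n$ samples, the uniform mixture of the alternatives has $\chi^2$-divergence $((1+4\Delta^2)^n-1)/k\le1/4$ from the null. The total variation distance is thus at most $1/4$, and $A$ has probability at least $1/4$ under some alternative. On $A$ the best action is played at most $T/2$ times. So the regret is at least $\Delta T/8$.\qed

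\medskip\noindent\textbf{Proposition~\ref{prop:opt}.} Let $T'=\lfloor8R/\eps\rfloor$, so that $7R/\eps\le T'\le T$. Let $z_j$ be the expected number of plays of $j$ up to $T'$ under $F$. For each $i$, add $4/c_j$ to $z_j$ for an action $j$ of smallest gap with $i\in\cK_j$. Then $\sum_jc_jz_j\le9R+4N$, and $x_i=z(S_i)$ satisfies $x_i\ge4/c_k$ whenever $i\in\cK_k$.

Fix $j$. Put $\psi_i=(g_{ji}-g_{*i})/c_j$ and $\sigma^2=\sum_i\Var(\psi_i)/x_i$, and note that $|\psi_i|\le x_i/2$. We claim that $\sigma^2\le900$. Suppose not, and let $F_i^\pm$ have density $1\pm\eta_i$ with respect to $F_i$, where $\eta_i=3\psi_i/(\sigma^2x_i)$. Then
\[\sum_ix_i\,\mathrm{KL}(F_i\|F_i^\pm)\le\sum_ix_i\E\eta_i^2=9/\sigma^2\le0.01.\]
By Pinsker's inequality, the laws of the first $T'$ actions under $F^+$ and $F^-$ are within total variation $1/2$.

For any action $k$, we have $s:=\sum_{i\in\cK_k}\E\eta_i^2\le c_k/100$. The terms of degree at least two in $\prod_{i\in\cK_k}(1\pm\eta_i)$ have squared $L^2$ norm at most $e^s-1-s\le s^2$. Hence $|\rho_k(F^\pm)|\le c_k/100$. The linear terms of $k$ cancel in the following sum, while those of $j$ and $*$ add up to $3c_j$:
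\[(\mu_j-\mu_k)(F^+)+(\mu_*-\mu_k)(F^-)\ge3c_j-\Delta_j+2\Delta_k-0.02(c_j+c_k)\ge\eps.\]
The two regrets therefore sum to at least $\eps T'/2>2R$, a contradiction.

Now take $n_i=\lceil C_0\ell x_i\rceil$ for a large constant $C_0$. Bernstein's inequality gives $\bP(|Z_j|>1/4)\le2e^{-\ell}$. Lemma~\ref{lem:rem} with block size one gives $\bP(|\rho_j(\hat F_n)|>c_j/8)\le e^{-\ell}$. So $n$ is reliable, and $2C_0\ell z$ covers it.\qed

\medskip\noindent\textbf{Proposition~\ref{prop:sep}.} Let $\eta=\frac18\sqrt{N/T}$ and $k=\lceil10(M+T)/\eta\rceil$. Outcomes lie in $\{0,\dots,k\}$. A safe action pays $1/2$ and observes nothing. For $0\le s\le k$, action $(i,s)$ has $V_j=\cK_j=\{i\}$. Let $H=\{(i,0):i\in\cN\}$. In the null family every $(i,s)$ pays $0$. For $s\ge1$, family $(i,s)$ differs only in that action $(i,s)$ pays $\frac12-\eta+\frac12\one\{X_i=s\}$.

For the first claim, play each action of $H$ once. Play the one nonconstant action $j$, if there is one, $C\log(NT)/c_j^2$ times. Hoeffding's inequality shows that this plan is reliable.

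For the second claim, run the policy on the null family with all outcomes $0$. We may assume its regret is at most $\frac25\sqrt{NT}$. Then some $i$ is observed at most $\frac45\sqrt{T/N}$ times in expectation. Choose $s\ge1$ uniformly, use family $(i,s)$, and let $X_i=s$ with probability $4\eta$, and $0$ otherwise. Action $(i,s)$ now has mean $\frac12+\eta$.

The safe action is an exact planner answer whenever $Q_i(s)\le2\eta$. Couple the two runs. They agree, and $(i,s)$ is never played, unless one of two things happens. First, the null run may play or evaluate $(i,s)$, or query some $Q$ with $Q_i(s)>2\eta$. This has probability at most $(M+T)/(\eta k)\le0.1$. Second, the outcome $s$ may be observed while the runs agree. This has probability at most $4\eta\cdot\frac45\sqrt{T/N}=0.4$. So the regret averaged over $s$ is at least $\eta T/2$.\qed

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}
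Condition on the earlier phases, and call the samples of this phase the \emph{data}. We use $\eps\ge1/T$, $\ell\le T$ and $e^{-\ell/2}\le(KNT)^{-20}$. Each of the finitely many events discarded below has probability at most $C/T$.

For an action $k$ with $c_k\le2\eps$, let $\psi_i^k$ be the $\mathbb R^K$-valued function with coordinates $\psi^k_{ji}=(g_{ji}-g_{ki})/c_j$. This coordinate has oscillation at most $2/c_j$. It vanishes unless $i\in\cK_j\cup\cK_k$, in which case $n_ic_j\ge\Gamma/2$ by (A1). Hence
\begin{equation}\label{eq:osc}
\operatorname{osc}(\psi^k_{ji})\le4n_i/\Gamma.
\end{equation}
By \eqref{eq:osc}, in every use of Lemma~\ref{lem:compare} here and in Appendix~\ref{app:priced}, the summands have norm at most $256b/\Gamma\le1/(8\ell)$.

If $S^k=\sum_i\sigma_i\psi_i^k$ for signed measures $\sigma_i$, then $S^k_j=S^{k'}_j-(c_k/c_j)S^{k'}_k$. Therefore
\begin{equation}\label{eq:ref}
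\|S^*\|\le2\|S^k\|,\qquad\|S^k\|\le3\|S^*\|.
\end{equation}
Finally, put
\[Y^k(a)=\sum_ia_i(\tilde F_i-\hat F_i)\psi_i^k,\qquad\rho_j'(a)=\sum_ia_i\big(G_{ji}-(\tilde F_i-\hat F_i)g_{ji}\big).\]

\medskip\noindent\emph{Step 1: Remainders.} By Lemma~\ref{lem:rem} and (A1), both $\rho_j(Q^{\one})$ and $\rho'_j(\one)$ have $L^\ell$ norm at most $324\ell bc_j/\Gamma\le c_j/(100e)$. By Markov's inequality, we may assume that the data satisfy
\[\sum_j\E\Big[\Big(\frac{100\rho_j(Q^{\one})}{c_j}\Big)^\ell+\Big(\frac{100\rho_j'(\one)}{c_j}\Big)^\ell\ \Big|\ \text{data}\Big]\le e^{-\ell/2}.\]
Given the data, the $\tilde F_i$ are independent with means $\hat F_i$. So for $a\in\{0,1\}^N$, the pair $(\rho_j(Q^a),\rho_j'(a))$ is a conditional expectation of the pair at $a=\one$. For other $a$ it is a convex combination of such pairs, by multilinearity. By Jensen's inequality, the last display holds with every $a\in[0,1]^N$ in place of $\one$. Thus, for any $a$ chosen before a thinning is drawn, that thinning satisfies
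\begin{equation}\label{eq:rem}
|\rho_j(Q^a)|\le c_j/100,\qquad|\rho'_j(a)|\le c_j/100\qquad\forall j
\end{equation}
with conditional probability at least $1-e^{-\ell/2}$. Taking $a=0$ gives $|\rho_j(\hat F)|\le c_j/100$.

\medskip\noindent\emph{Step 2: The leader.} By (A2) we may assume $\|Z\|\le1/8$, and then $\|e(\hat F)\|\le1/4$. This says that
\[\mu_*(\hat F)-\mu_j(\hat F)+\eps\in[\tfrac34c_j,\tfrac54c_j]\qquad\forall j.\]
Taking $j=o$ and using the planner's guarantee gives $c_o\le2\eps$ and $-\xi\le\mu_o(\hat F)-\mu_*(\hat F)\le\eps/4$. This proves $\Delta_o\le\eps$ and \eqref{eq:gaps}.

\medskip\noindent\emph{Step 3: Alarms.} Between $\hat F$ and $Q^a$, the difference $\mu_j-\mu_o$ changes by $c_jY^o_j(a)$ plus four remainders. Under \eqref{eq:rem} these total at most $0.06c_j$. So \eqref{eq:gaps} gives
\begin{equation}\label{eq:alarm}
Y^o_j(a)-1.56\le\frac{\mu_j(Q^a)-\mu_o(Q^a)-\eps}{c_j}\le Y^o_j(a)-0.68.
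\end{equation}
In particular, if \eqref{eq:rem} holds and $\max_jY_j^o(a)>4$, the trial raises an alarm, whatever the oracle errors are.

Let $p=1/(NT^2)$. If $\bP(\max_jY^o_j(a)>4\mid\text{data})>2p$, then each trial raises an alarm with probability at least $p$. Such an $a$ passes with probability at most $e^{-T}\le e^{-\ell}$. By a union bound over the tests, we may assume that the returned $a$ is not of this kind. Since $|Y^o_j(a)|\le2NT$, a new thinning then satisfies
\begin{equation}\label{eq:cert}
\E\Big[\big(\max_jY_j^o(a)/4-1\big)_+\ \Big|\ \text{data},a\Big]\le2/T.
\end{equation}

\medskip\noindent\emph{Step 4: Variances.} Adjoin a coordinate $0$ with $\psi^k_{0i}=0$. Fix $k$ with $c_k\le2\eps$, two coordinates $j,j'$, and a set $U\subseteq\cN$. With $\phi_i=\psi^k_{ji}-\psi^k_{j'i}$, put
\[v=\sum_{i\in U}\frac{\Var_{F_i}(\phi_i)}{n_i},\qquad\hat v=\sum_{i\in U}\Var(\tilde F_i\phi_i\mid\text{data}).\]
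Then $\E\hat v=(b-1)v$, and $\hat v$ is a sum over blocks of independent terms. By \eqref{eq:osc}, each term lies in $[0,\beta]$ with $\beta=16b^2/\Gamma^2$. Hence $\E e^{-\hat v/\beta}\le\exp(-(1-1/e)\E\hat v/\beta)$. With probability at least $1-e^{-\ell-3\lambda}$, therefore,
\begin{equation}\label{eq:var}
\hat v\ge bv/2-\beta(\ell+3\lambda)\ge bv/2-1/\ell.
\end{equation}
The last step uses $h^2=\ell(\ell+\lambda)$. Only the intersection of $U$ with $\cK_j\cup\cK_{j'}\cup\cK_k$ matters, so there are at most $K(K+1)^22^{3\lambda}$ cases. We may assume \eqref{eq:var} in all of them. It then holds for the data-dependent choices $k=o$ and $U=\cN\setminus D$.

\medskip\noindent\emph{Step 5: Fresh data.} Fix everything in the current phase, and let $\hat F'$ come from fresh samples with counts $n'$. For $A\subseteq\cN$, put $W_A^k=\sum_{i\in A}\hat F_i'\psi_i^k$.

First apply Lemma~\ref{lem:compare} with $X=192W_D^*$ and with $Y$ an independent copy of $Z$. The variance condition holds because $n_i'\ge\kappa n_i$ on $D$ and $\kappa\ge8\cdot192^2$. With (A2), this gives $\E(192\|W_D^*\|-3)_+\le4/T$.

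Next apply it with $X=384W_U^o$ and $Y=Y^o(a)/4$, for a new thinning. On $U$ we have $n_i'\ge n_i/2$ and $a_i\ge1/2$. So, by \eqref{eq:var},
\[8\Var(X_j-X_{j'})\le16\cdot384^2v\le\frac{bv}{128}\le\frac{\hat v}{64}+\frac1\ell\le\Var(Y_j-Y_{j'})+\frac1\ell.\]
With \eqref{eq:cert} and \eqref{eq:ref}, this gives $\E(192\|W_U^*\|-3)_+\le6/T$.

Halving $\eps$ at most halves each $c_j$. So the linear error $Z'$ at the next scale satisfies $\|Z'\|\le2\|W_D^*\|+2\|W_U^*\|$. Hence $\E(\|Z'\|-\frac1{16})_+\le10/(96T)\le1/T$.\qed

\section{Proof of Theorem~\ref{thm:plain}}\label{app:plain}
We first bound the regret of Algorithm~\ref{alg} for a general selection rule. If $T<\Gamma$, then $R(T)\le\min\{T,Ch\}$, which suffices for both theorems. So assume $T\ge\Gamma$.

The initial counts are adequate. Condition (A1) is clear. For (A2), note that $\sum_i\Var(g_{ji}-g_{*i})\le\Var(f_j-f_*)\le1$, and that the summands of $Z_j$ are at most $2/\Gamma$ in size. So $\E e^{\pm16\ell Z_j}\le e^{256\ell^2/\Gamma}\le e^{\ell/2}$. This gives $\E(\|Z\|-\frac1{16})_+\le2Ke^{-\ell/2}\le1/T$.

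Suppose that the selection rule has the following property, for some numbers $\beta_m$. In a phase $m$ with adequate counts, with probability at least $1-C/T$,
\begin{equation}\label{eq:rule}
\text{new labels satisfy }\bar c_j\ge\Delta_j,\quad u\text{ satisfies (A1) at scale }\eps/2,\quad L(n\one_D)+L(u)\le\beta_m.
\end{equation}
By Proposition~\ref{prop:test} and induction, these events and adequacy hold in all phases with probability $1-C\log(T)/T$. Failure contributes at most $C\log T\le Ch$ to the regret.

On success, let $L_m$ be the LP value for the counts of phase $m$. The phase costs at most $4L_m+1$. The function $L$ is monotone, homogeneous and subadditive, and it decreases as the list grows. Hence
\[L_0=\gamma\Gamma,\qquad L_{m+1}\le L_m/2+\kappa\beta_m.\]
So the values $L_m$ computed for $m\le m_0$ sum to at most $2\gamma\Gamma+2\kappa\sum_{m<m_0}\beta_m$. A phase $m>m_0$ is played only if $L_m\le2^{1-m}T$.

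Committing in phase $m$ costs at most $2^{-m}T$. This is less than $L_{m+1}$ if the commitment occurs in step 3. It is at most $dT$ if it occurs in step 1, and then the leader is optimal if $d<\Delta_{\min}$. We conclude that
\begin{align}
R(T)&\le C\Big(\gamma h+\sum_{m<m_0}\beta_m+2^{-m_0}T\Big)&&\text{for every }m_0\ge0,\text{ if }d=2/T,\label{eq:acc}\\
R(T)&\le C\Big(\gamma h+\sum_{m:\,2^{-m}>d}\beta_m\Big)&&\text{if }d<\Delta_{\min}.\label{eq:acc2}
\end{align}

We now verify \eqref{eq:rule} for the ordinary planner. The rule runs at most $N+1$ tests per phase, and its labels are at least $1/T$, so the policy is efficient. The floors satisfy (A1) at scale $\eps/2$, and $L(u)\le2\gamma\Gamma/\eps$.

Apply Lemma~\ref{lem:hoeff} given the data, after integrating out the coordinates with $a_i=0$. By a union bound, we may assume that in every trial every action $k$ satisfies
\[|\mu_k(Q^a)-\mu_k(\hat F)|\le\sqrt{b\ell/(2\underline n_k)},\qquad\underline n_k=\min\{n_i:i\in\cK_k,\ a_i=1\},\]
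where $\min\emptyset=\infty$. At an alarm with action $j$, we have $\mu_j(Q^a)-\mu_o(Q^a)\ge\eps$. By \eqref{eq:gaps}, this difference has increased by at least $0.74c_j$. So the chosen base-arm $i$ satisfies $0.74c_j\le\sqrt{2b\ell/n_i}$, and $c_j\le2\sqrt{b\ell/n_i}$. Since $c_o\le2c_j$, the label of the witness is valid. Also $n_i\le4b\ell/\eps^2$.

By Lemma~\ref{lem:match}, the base-arms of $D$ with a given count $s$ can be covered by their witnesses at cost at most $2\nu s\cdot4\sqrt{b\ell/s}$. Summing over powers of two $s\le4b\ell/\eps^2$ gives $L(n\one_D)\le C\nu\ell/\eps$. Using $H$ instead gives $L(n\one_D)\le C\gamma\ell/\eps^2$. Thus \eqref{eq:rule} holds with
\[\beta_m=C\big(\ell\min\{\nu2^m,\gamma4^m\}+\gamma h2^m\big).\]
The second claim follows from \eqref{eq:acc2}. The first is trivial if $\nu\ell+\gamma h\ge T$. Otherwise it follows from \eqref{eq:acc}, with $2^{m_0}$ within a factor two of $\sqrt{T/(\nu\ell+\gamma h)}$.\qed

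\section{Proofs of Theorem~\ref{thm:priced} and Corollary~\ref{cor}}\label{app:priced}
An accepted action satisfies $w(V_j)\ge\bar c_j/(32B)$, and all labels are at least $1/T$. By Lemma~\ref{lem:cover}, step 1 of the selection rule takes polynomially many queries, and if it meets the demands then
\begin{equation}\label{eq:budget}
L(n\one_D)\le128B+1.
\end{equation}
A phase draws at most $(1+\log_2T)(144N^2T^2+1)NT^3\le N^3T^7$ thinnings. So the policy is efficient and Proposition~\ref{prop:test} applies. We verify \eqref{eq:rule}, working on the events of Appendix~\ref{app:test}.

\medskip\noindent\emph{Labels and floors.} By \eqref{eq:gaps}, $2\hat c_j\ge c_j$, so the labels are valid. The same inequality gives $\hat c_{j(i)}\le2c_j$ for all $j\in S_i$. Hence $u_ic_j/2\ge\Gamma$ for these $j$, which implies (A1) at scale $\eps/2$. Playing each $j(i)$ for $u_i$ rounds shows that $L(u)\le16N\Gamma$.

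\medskip\noindent\emph{The target vector.} Take a reliable plan with counts $n^\circ$ and cost at most $\OPT(\eps)+1$. Raise its counts to
\[n_i^+=\max\Big\{n_i^\circ,\ \max_{j:\,i\in\cK_j}\lceil\Gamma/c_j\rceil\Big\}.\]
Then $n^+$ satisfies (A1), and it is covered by some $z^+$ with $\sum_jc_jz_j^+\le\OPT(\eps)+2N\Gamma$. Define
\[a_i^\circ=\one\{n_i\ge2^{15}b\,n_i^+\},\qquad B^\circ=2^{15}b\,(\OPT(\eps)+2N\Gamma).\]
These do not depend on the data of the phase.

The vector $e(\hat F_{n^+})$ is the average of $e(\hat F_{n^\circ})$ over all subsamples of sizes $n_i^\circ$. Also $\|e\|\le2T$. So Jensen's inequality and reliability give
\[\E\big(\|e(\hat F_{n^+})\|-\tfrac12\big)_+\le2T(NT)^{-10}.\]
Let $Z^+$ be the linear part of $e(\hat F_{n^+})$. By Lemma~\ref{lem:rem} with block size one, each coordinate of $e(\hat F_{n^+})-Z^+$ has $L^\ell$ norm at most $1/(50e)$. Since $(x-\frac12)_+\le(2x)^\ell$, we get $\E(\|Z^+\|-1)_+\le3T(NT)^{-10}$.

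Over the joint randomness of the data and one thinning, $Y^*(a^\circ)$ is a sum over blocks of independent centered vectors. Its covariance is $\sum_ia_i^\circ(b-1)\operatorname{Cov}(\psi_i^*)/n_i$, which is at most $2^{-15}\operatorname{Cov}(Z^+)$. Lemma~\ref{lem:compare} with $X=64Y^*(a^\circ)$ and $Y=Z^+$ gives
\[\bP\big(\|Y^*(a^\circ)\|>\tfrac1{16}\big)\le\E(\|X\|-3)_+\le8T(NT)^{-10}.\]
Regard $N^3T^7$ thinnings as drawn in advance, and take a union bound. By \eqref{eq:ref}, we may assume that every trial has $\|Y^o(a^\circ)\|\le3/16$. We may also assume that every trial satisfies \eqref{eq:rem}, both at $a^\circ$ and at the vector being tested.

\medskip\noindent\emph{Separation.} We claim that if $B\ge B^\circ$, every update satisfies
\begin{equation}\label{eq:cut}
\langle a-a^\circ,y\rangle\ge\eps/4,\qquad\|y\|_2^2\le9N.
\end{equation}
The norm bound holds because $|y_i|\le3$.

Consider an alarm with action $j$. For $a'\in\{a,a^\circ\}$,
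\[|\langle a',y\rangle-c_jY_j^o(a')|\le|\rho_j'(a')|+|\rho_o'(a')|+4N\xi\le0.07c_j.\]
The alarm and \eqref{eq:alarm} give $Y_j^o(a)\ge0.68$. So $\langle a-a^\circ,y\rangle\ge(0.68-\frac3{16}-0.14)c_j\ge\eps/4$.

Now consider the rejection of an action $j$. Let $\check c_k$ be the exact value of $\mu_o(\hat F)-\mu_k(\hat F)+\eps$. For every action $k$,
\[8Bw(V_k)-\check c_k\le8Bw(V_j)-\check c_j+\xi\le-\check c_j/2+2\xi<0.\]
By \eqref{eq:gaps}, $w(V_k)\le c_k/(4B)$ for all $k$. Therefore
\[\sum_i(1-a_i^\circ)w_in_i\le2^{15}b\sum_iw_in_i^+\le2^{15}b\sum_kz_k^+w(V_k)\le\frac{B^\circ}{4B}\le\frac14.\]
The prices are supported on $D$ and satisfy $\sum_iw_in_i=1$. So $\sum_ia_i^\circ w_in_i\ge3/4$, while $\sum_ia_iw_in_i\le1/2$. This proves \eqref{eq:cut}.

\medskip\noindent\emph{Conclusion.} Clipping does not increase the distance to $a^\circ$. By \eqref{eq:cut}, each update lowers $\|a-a^\circ\|_2^2$ by at least $\eps^2/(144N)$. This quantity starts at most $N$, so any budget $B\ge B^\circ$ that is tried succeeds.

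If some budget succeeds, the first to do so is at most $2B^\circ$, and \eqref{eq:budget} applies. If none succeeds, then $B^\circ>T/2$. In that case the plays just made show that $L(n)\le T<2B^\circ$. In both cases \eqref{eq:rule} holds with $\beta_m=C(\OPT(2^{-m})+Nh)$. The theorem follows from \eqref{eq:acc}, since $\gamma\le N$ and it suffices to consider $m_0\le\lceil\log_2T\rceil$.\qed

\medskip\noindent\textbf{Corollary~\ref{cor}.} We may assume $K\ge2$. For (a) and (b), let $\delta=\min_{j\ne*}c_j$ and $\delta_j=\max\{c_j,\delta\}$. By Lemma~\ref{lem:hoeff}, the counts $n_i=\max_{j:\,i\in\cK_j}\lceil8\ell/\delta_j^2\rceil$ estimate every $\mu_j$ to within $\delta_j/4$, except with probability $2Ke^{-\ell}$. Since $e_*=0$, they are reliable. Group the base-arms by the dyadic range of $\min_{j:\,i\in\cK_j}\delta_j$, and apply Lemma~\ref{lem:match} to the minimizing actions of each group. The resulting geometric sum gives $\OPT(\eps)\le C\nu\ell/\delta$. Now $\delta\ge\eps$ gives (a). With a unique optimal action, $\delta\ge\Delta_{\min}$ gives (b).

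For (c), Agrawal (2020) shows that $\E\exp(\frac{n_i}2\mathrm{KL}(\hat F_i\|F_i))\le2^{k-1}$. Put $A=k+11\log(NT)$. With probability at least $1-(NT)^{-10}$, each divergence is at most $2A/n_i$. Pinsker's inequality then gives $|\mu_j(\hat F)-\mu_j|^2\le A\sum_{i\in\cK_j}1/n_i$ for all $j$. Let $z\ge0$ maximize $\sum_i\log z(S_i)-\sum_jz_jc_j^2/(32A)$. The optimality conditions give
\[\sum_{i\in V_j}\frac1{z(S_i)}\le\frac{c_j^2}{32A}\quad\forall j,\qquad\sum_jz_jc_j^2=32AN.\]
So $n_i=\lfloor z(S_i)\rfloor$ is reliable, and $\OPT(\eps)\le32AN/\eps$.

For (d), use Proposition~\ref{prop:opt} with $R=R^*+1$, and take the least $m_0$ with $2^{-m_0}<8R/T$.\qed

\section{Supplementary Material}\label{app:supp}
\begin{lemma}[after Hoeffding, 1963]\label{lem:hoeff}
Let $f\in[0,1]$. Let each $Q_i$ be the empirical distribution of at least $s$ random points, with all points independent but not necessarily identically distributed. Then $\E_Qf$ differs from its mean by more than $x$ with probability at most $2e^{-2sx^2}$.
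\end{lemma}
\begin{proof}
Choose an ordered list of $s$ distinct sample indices for each coordinate. Average $f$ over the $s$ resulting tuples, which are independent. After centering, this average has moment generating function at most $e^{\theta^2/(8s)}$. The mean of these averages over all choices of lists is $\E_Qf$. Apply Jensen's and Markov's inequalities.
\end{proof}

\begin{lemma}\label{lem:match}
For each $i$ in a set $D\subseteq\cN$, let $j_i$ be an action with $i\in\cK_{j_i}$. There is $z\ge0$, supported on these actions, with $\sum_jz_j\le2\nu$ and $z(S_i)\ge1$ on $D$.
\end{lemma}
\begin{proof}
Write $i\sim i'$ if $i\in V_{j_{i'}}$ or $i'\in V_{j_i}$, so that $i\sim i$. Pairwise unrelated base-arms form an induced matching. The theorem of Motzkin and Straus (1965) thus gives $\sum_{i\sim i'}p_ip_{i'}\ge1/\nu$ for every probability vector $p$ on $D$, summing over ordered pairs. Hence $\sum_ip_i\,p(V_{j_i})\ge1/(2\nu)$, and some $j_i$ has $p(V_{j_i})\ge1/(2\nu)$. LP duality finishes the proof.
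\end{proof}

\begin{lemma}\label{lem:cover}
Let $n_i\ge\ell$ for $i\in D$. Build a sequence of plays, with $t_i$ the number of observations of $i$ so far. While some $i\in D$ has $t_i<n_i$, present the prices
\[w_i=\frac{e^{-\ell t_i/n_i}}{n_i\Psi}\one\{i\in D\},\qquad\Psi=\sum_{i\in D}e^{-\ell t_i/n_i},\]
and append an action with $w(V_j)\ge\bar c_j/A$. The total label never exceeds $4A+1$. If $A=L(n\one_D)$, a suitable listed action always exists.
\end{lemma}
\begin{proof}
Since $1-e^{-x}\ge x/2$ on $[0,1]$, a play multiplies $\Psi$ by at most $1-\ell w(V_j)/2\le e^{-\ell\bar c_j/(2A)}$. Initially $\Psi\le N\le e^\ell$, and $\Psi>e^{-\ell}$ while a demand is unmet. So the total label before the last play is at most $4A$. For the last claim, an optimal $z$ satisfies $\sum_jz_jw(V_j)\ge\sum_iw_in_i=1=\sum_jz_j\bar c_j/A$.
\end{proof}

The next bound does not depend on the number of arguments of the reward function.

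\begin{lemma}\label{lem:rem}
Let $q\ge2$ be even, and let the block size $b\ge1$ divide all counts. Suppose $n_i\ge n\ge1296qb$ for all $i\in\cK_j$. Over the joint randomness of the data and the thinning, $\rho_j(\tilde F)$ and $\rho_j'(\one)$ both have $L^q$ norm at most $324qb/n$.
\end{lemma}
\begin{proof}
We first prove a one-variable inequality. Let $g$ be a bounded centered complex random variable, and let $\bar g$ be the mean of $s\ge q$ independent copies $g_1,\dots,g_s$. We claim that for complex $\alpha$ and $z$,
\begin{equation}\label{eq:contr}
\|\alpha+z\bar g\|_q\le\|\alpha+g\|_q\qquad\text{if }|z|^2\le s/(36q).
\end{equation}
Normalize the right side to $1$, and put $r=q/2$ and $\theta=1-|\alpha|^2$. Then $\E|g|^2\le\theta$. Clarkson's inequality states that $|\alpha+g/2|^q+|g/2|^q\le\frac12(|\alpha|^q+|\alpha+g|^q)$. With Jensen's inequality it gives $\E|g/2|^q\le(1-|\alpha|^q)/2\le r\theta/2$.

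For independent signs $\sigma_k$, Bonami's inequality states that $\|\alpha+\sum_k\sigma_kx_k\|_q^2\le|\alpha|^2+(q-1)\sum_k|x_k|^2$. It extends to complex numbers by applying it to real and imaginary parts. After symmetrization, we obtain
\[\E|\alpha+z\bar g|^q\le\E\Big|\alpha+\frac{2z}s\sum_k\sigma_kg_k\Big|^q\le\E S^r,\qquad S=|\alpha|^2+\frac1{9s}\sum_k|g_k|^2.\]
Let $S'$ be $S$ without the term $k=1$. As $s\ge r$, we have $S\le(1+1/r)\max\{S',|g_1|^2/9\}$. By symmetry and independence,
\[\E S^r=|\alpha|^2\E S^{r-1}+\tfrac19\E\big[|g_1|^2S^{r-1}\big]\le\big(|\alpha|^2+\tfrac e9\theta\big)\E S^{r-1}+e9^{-r}\E|g|^q.\]
The last term is at most $e(4/9)^rr\theta/2\le2e\theta/9$. If $x=\|S\|_r>1$, dividing by $x^{r-1}$ gives $x\le|\alpha|^2+e\theta/3\le1$, a contradiction. This proves \eqref{eq:contr}.

Each of $\hat F_i$ and $\tilde F_i$ is the empirical distribution of at least $n/b$ independent samples from $F_i$. For complex $t$ with $|t|\le1$, put $Q_i^t=(1-t)\hat F_i+t\tilde F_i$. Then
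\[F_i+z(Q_i^t-F_i)=\tfrac23\big[F_i+\tfrac32z(1-t)(\hat F_i-F_i)\big]+\tfrac13\big[F_i+3zt(\tilde F_i-F_i)\big].\]
Let $r_0=\sqrt{n/(324qb)}\ge2$. For $|z|\le r_0$, \eqref{eq:contr} shows that integration against this random complex measure is a contraction from $L^q(F_i)$ to $L^q$. Apply these contractions to $f_j-\frac12$ one coordinate at a time, using independence and Fubini's theorem. We find that the polynomial
\[z\longmapsto\mu_j\Big(\bigotimes_i\big(F_i+z(Q_i^t-F_i)\big)\Big)-\tfrac12\]
has $L^q$ norm at most $\frac12$ on $|z|\le r_0$. By Cauchy's formula, its coefficient of $z^p$ has norm at most $r_0^{-p}/2$. The coefficients with $p\ge2$ sum to $\rho_j(Q^t)$, so $\|\rho_j(Q^t)\|_q\le r_0^{-2}$. Taking $t=1$ gives the first claim. Finally, $\rho'_j(\one)$ is the derivative of $\rho_j(Q^t)$ at $t=0$, so Cauchy's formula on $|t|=1$ gives the second.
\end{proof}

\begin{lemma}\label{lem:compare}
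Let each of $X,Y\in\mathbb R^K$ be a finite sum of independent centered vectors of norm at most $1/(8\ell)$. Put $X_0=Y_0=0$, and suppose that
\[8\Var(X_j-X_k)\le\Var(Y_j-Y_k)+1/\ell\qquad\text{for all }0\le j,k\le K.\]
Then $\E(\|X\|-3)_+\le2\,\E(\max_jY_j-1)_++2Ke^{-\ell}$.
\end{lemma}
\begin{proof}
Let $\Phi(x)=\log\sum_{j=0}^Ke^{x_j}$ with $x_0=0$, and let $p_j(x)=e^{x_j-\Phi(x)}$. The Hessian satisfies $v^\top\nabla^2\Phi\,v=\sum_{j<k}p_jp_k(v_j-v_k)^2$. A shift of norm at most $1/8$ changes $p_jp_k$ by a factor at most $e^{1/2}$.

Take $X$ and $Y$ independent, and write $\ell X=\sum_\alpha X^\alpha$ and $\ell Y=\sum_\beta Y^\beta$. For $t\in[0,1]$, keep each $X^\alpha$ with probability $t$ and each $Y^\beta$ with probability $1-t$, independently. Let $S_t$ be the sum of the terms kept, minus $(2+t)\ell\one$. Let $S_t^\alpha$ and $S_t^\beta$ be the same with the indicated term left out. Then
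\[\frac d{dt}\E\Phi(S_t)=\sum_\alpha\E\big[\Phi(S_t^\alpha+X^\alpha)-\Phi(S_t^\alpha)\big]-\sum_\beta\E\big[\Phi(S_t^\beta+Y^\beta)-\Phi(S_t^\beta)\big]-\ell\,\E[1-p_0(S_t)].\]
Expand each difference to second order. The linear term has mean zero. In the quadratic term, first move the Hessian to $S_t^\alpha$ (or $S_t^\beta$), then factor the expectation by independence, and then move the Hessian to $S_t$. Each move costs a factor at most $e^{1/2}$. So the two sums together contribute at most
\[\frac{\ell^2}2\sum_{j<k}\E[p_jp_k(S_t)]\Big(e\Var(X_j-X_k)-\frac1e\Var(Y_j-Y_k)\Big)\le\frac\ell{2e}\sum_{j<k}\E[p_jp_k(S_t)],\]
where we used $e^2\le8$. Since $\sum_{j<k}p_jp_k\le1-p_0$, the derivative is nonpositive. Therefore
\[\ell\,\E(\max_jX_j-3)_+\le\E\Phi(\ell X-3\ell\one)\le\E\Phi(\ell Y-2\ell\one)\le\ell\,\E(\max_jY_j-1)_++Ke^{-\ell}.\]
The same holds for $-X$. Adding the two bounds proves the lemma.
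\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
A.~Agarwal, R.~Ghuge, V.~Nagarajan and Z.~Zhuo (2024). Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.

R.~Agrawal (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans.\ Inf.\ Theory}.

S.~Buccapatnam, F.~Liu, A.~Eryilmaz and N.~B.~Shroff (2017). Reward maximization under uncertainty: Leveraging side-observations on networks. arXiv:1704.07943.

S.~Caron, B.~Kveton, M.~Lelarge and S.~Bhagat (2012). Leveraging side observations in stochastic bandits. \emph{UAI}.

S.~Chatterjee (2005). An error bound in the Sudakov--Fernique inequality. arXiv preprint.

W.~Chen, Y.~Wang and Y.~Yuan (2013). Combinatorial multi-armed bandit: General framework and applications. \emph{ICML}.

W.~Chen, W.~Hu, F.~Li, J.~Li, Y.~Liu and P.~Lu (2016). Combinatorial multi-armed bandit with general reward functions. \emph{NIPS}.

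H.~Deng and C.-H.~Zhang (2020). Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. \emph{Ann.\ Statist.}

K.~Eldowa, E.~Esposito, T.~Cesari and N.~Cesa-Bianchi (2023). On the minimax regret for online learning with feedback graphs. arXiv:2305.15383.

C.~Guo, Z.~Huang, Z.~G.~Tang and X.~Zhang (2021). Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. \emph{COLT}.

T.~Harada, Y.~Kawase and H.~Sumita (2026). Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739.

A.~Harutyunyan, T.-N.~Le, A.~Newman and S.~Thomass\'e (2018). Domination and fractional domination in digraphs. \emph{Electron.\ J.\ Combin.}

W.~Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.}

T.~Hu and R.~Ghuge (2026). Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

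J.~Kim, M.~Vojnovi\'c and M.~Oh (2025). Oracle-efficient combinatorial semi-bandits. arXiv:2510.21431.

V.~Koltchinskii (2001). Rademacher penalties and structural risk minimization. \emph{IEEE Trans.\ Inf.\ Theory}.

S.~Mannor and O.~Shamir (2011). From bandits to experts: On the value of side-observations. \emph{NIPS}.

T.~V.~Marinov, M.~Mohri and J.~Zimmert (2022). Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality. arXiv:2206.10022.

S.~Minsker (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

T.~S.~Motzkin and E.~G.~Straus (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad.\ J.\ Math.}

S.~Plotkin, D.~Shmoys and \'E.~Tardos (1995). Fast approximation algorithms for fractional packing and covering problems. \emph{Math.\ Oper.\ Res.}

D.~M.~Ritzwoller and V.~Syrgkanis (2024). Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860.

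A.~Wagenmaker, J.~Katz-Samuels and K.~Jamieson (2021). Experimental design for regret minimization in linear bandits. \emph{AISTATS}; arXiv:2011.00576.

Y.~Wu, A.~Gy\"orgy and C.~Szepesv\'ari (2015). Online learning with Gaussian payoffs and side observations. arXiv:1510.08108.

R.~Zhang and R.~Combes (2021). On the suboptimality of Thompson sampling in high dimensions. \emph{NeurIPS}.

Z.~Zhuo and V.~Nagarajan (2026). Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.
\par}

\end{document}
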